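# A Short Proof for a System of Nonlinear Mixed Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Wang, Tang, and Zhang proved unique solvability, and convergence of a Mann iteration with errors, for a system of mixed variational inequalities in a 2-uniformly smooth and 2-uniformly convex Banach space. They assume Lipschitz continuity, $J$-strong monotonicity, and a contraction condition with explicit constants. We derive both results from one elementary estimate for the duality mapping, which shows that with those constants the hypotheses force the constraint set to be a single point. For a convex mixed term, we also give a short proof with arbitrary admissible constants in the contraction condition. That form is not degenerate and contains the Hilbert space case.

## 1. Introduction

Let $B\neq\{0\}$ be a real smooth Banach space with dual $B^*$ and normalized duality mapping $J$, and let $K\subset B$ be nonempty, closed, and convex. Fix mappings $A_1,A_2,S_1,S_2:K\to B^*$, numbers $\lambda_1,\lambda_2>0$, and a proper lower semicontinuous function $f:K\to\mathbb R\cup\{+\infty\}$. The system of nonlinear mixed variational inequalities (SNMVIP) of [1] asks for $x^*,y^*\in K$, at which $f$ is finite, such that for all $z\in K$,

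$$
\begin{aligned}
\langle \lambda_1(A_1+S_1)y^*+Jx^*-Jy^*,\,z-x^*\rangle+f(z)-f(x^*)&\ge0,\\
\langle \lambda_2(A_2+S_2)x^*+Jy^*-Jx^*,\,z-y^*\rangle+f(z)-f(y^*)&\ge0.
\end{aligned}\tag{1}
$$

In a Hilbert space, the choice $A_i=0$, $S_i=S$, $f=0$ gives Verma's system [2, 3]:

$$
\langle\lambda_1Sy^*+x^*-y^*,z-x^*\rangle\ge0,\qquad
\langle\lambda_2Sx^*+y^*-x^*,z-y^*\rangle\ge0.\tag{2}
$$

Verma treated (2) with the metric projection. Wang, Tang, and Zhang [1] carried his method over to (1) by means of the generalized $f$-projection of Wu and Huang [4]. Their main results are an existence and uniqueness theorem [1, Theorem 16] and a convergence theorem [1, Theorem 22]. The proofs combine the theory of that projection, two estimates for $J$ quoted from Alber and Yao [5], Xu's inequality [6], the contraction principle, and a lemma on recursive inequalities.

Our proof of these two theorems needs none of those results. Its idea is that the contraction condition of [1] uses $32c_B$ as a Lipschitz constant of $J$, where $c_B$ is the smoothness constant in (3) below, whereas $20c_B$ is already one. The gap makes the condition fail whenever $K$ has two points. The whole argument consists of (6), Proposition 3, Theorem 6, and the first sentence of the proof of Theorem 9.

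The theorems as stated in [1] are thus true but degenerate. Their Hilbert space corollaries are obtained in [1] by changing the constants, so we also prove the theorems for convex $f$ and every admissible choice of constants (Theorems 7 and 9). This part keeps the contraction scheme of [1–3] and replaces the quoted geometric estimates by a few lines of direct computation.

Bounding the derivative of a convex function by second differences, as in Proposition 3, is a classical device; see [7]. Huang, Peng, and Tang [8, Theorem 3.2 and its proof] apply it to the norm and state the Lipschitz constant $16c_B$, which we do not use. Chidume [9] examined in a similar spirit a restriction on the smoothness constant in a theorem on split common fixed points. We know of no earlier observation that the hypotheses of [1] force $K$ to be a point.

## 2. Preliminaries

The moduli of convexity and smoothness of $B$ are

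$$
\begin{aligned}
\delta_B(\epsilon)&=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\epsilon\},\\
\rho_B(t)&=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}.
\end{aligned}
$$

From now on $B$ is 2-uniformly convex and 2-uniformly smooth, with constants $k_B,c_B>0$:

$$
\delta_B(\epsilon)\ge k_B\epsilon^2\quad(0<\epsilon\le2),\qquad \rho_B(t)\le c_Bt^2\quad(t>0).\tag{3}
$$

Such a space is reflexive, and the duality mappings $J:B\to B^*$ and $J^*:B^*\to B$ are single-valued, with $JJ^*=I$. The defining relations $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$ give $\langle Jx,x+h\rangle\le\frac12\|x\|^2+\frac12\|x+h\|^2$, that is,

$$
\langle Jx,h\rangle\le\tfrac12\|x+h\|^2-\tfrac12\|x\|^2.\tag{4}
$$

The same holds for $J^*$.

The hypotheses of [1] also involve a constant $C_B$ such that

$$
\|x+y\|^2\le\|x\|^2+2\langle J_Ex,y\rangle+C_B\|y\|^2\qquad(x,y\in E),\tag{5}
$$

where $J_E$ is the duality mapping of $E$. In [1] this is stated for $E=B$ and applied for $E=B^*$. Theorem 6 allows either reading. In both cases,

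$$
k_B\le\tfrac14,\qquad c_B\ge\tfrac14,\qquad C_B\ge1.\tag{6}
$$

Indeed, for a unit vector $u$, the pair $(u,-u)$ gives $\delta_B(2)\le1$, and the pair $(u,2u)$ gives $\rho_B(2)\ge1$. The last bound is (5) at $x=0$.

**Definition 1** (see [1]). A mapping $S:K\to B^*$ is *$J$-strongly monotone with constant $k>0$* if

$$
\langle Sx-Sy,\,J^*(Jx-Jy)\rangle\ge k\|x-y\|^2\qquad(x,y\in K).
$$

**Definition 2** (see [4]). The *generalized $f$-projection* $\pi_K^f\varphi$ of $\varphi\in B^*$ is the set of minimizers over $K$ of

$$
G(\varphi,z)=\|z\|^2-2\langle\varphi,z\rangle+\|\varphi\|^2+2f(z).
$$

The weight of $f$ is chosen to match (1).

**Proposition 3.** *For all $x,y\in B$,*

$$
\|Jx-Jy\|\le4(1+c_B)\|x-y\|\le20c_B\|x-y\|.
$$

*Proof.* For $z,w\in B$, define $a,b\in\mathbb R$ by $\|z\pm w\|=\|z\|+a\pm b$. The triangle inequality gives $|a|,|b|\le\|w\|$. The bound on $\rho_B$ gives $a\|z\|\le c_B\|w\|^2$, which is trivial if $z=0$. Hence

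$$
\tfrac12\|z+w\|^2+\tfrac12\|z-w\|^2-\|z\|^2=2a\|z\|+a^2+b^2\le2(1+c_B)\|w\|^2.\tag{7}
$$

Let $r=\|x-y\|>0$ and $\|h\|=r/2$. Take $z=(x+y)/2$ and $w=(x-y)/2+h$. Then $\|w\|\le r$ and $\|z\|^2\le\frac12\|x\|^2+\frac12\|y\|^2$. Adding (4) for $(x,h)$ and for $(y,-h)$, and using (7), we get

$$
\langle Jx-Jy,h\rangle\le\tfrac12\|x+h\|^2+\tfrac12\|y-h\|^2-\|z\|^2\le2(1+c_B)r^2.
$$

The supremum over $h$ yields the first inequality. The second follows from $1\le4c_B$. $\square$

The rest of this section is needed only for the version with arbitrary constants.

**Definition 4.** A triple $(K_B,C,C_B)$ of positive numbers is *admissible* if $\pi_K^f$ is single-valued and $K_B$-Lipschitz, $J$ is $C$-Lipschitz, and (5) holds for $E=B^*$.

Apart from the values of the constants, the next proposition is known [1, 4–6]. We prove it directly.

**Proposition 5.** *Suppose that $f$ is convex. For each $\varphi\in B^*$, the set $\pi_K^f\varphi$ consists of one point, namely the unique $u\in K$ with $f(u)<\infty$ and*

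$$
\langle Ju-\varphi,z-u\rangle+f(z)-f(u)\ge0\qquad(z\in K).\tag{8}
$$

*The triple $\bigl(1/(2k_B),\,4(1+c_B),\,1/k_B\bigr)$ is admissible. In a Hilbert space, so is $(1,1,1)$.*

*Proof.* For unit vectors $p,q$, (3) gives $\langle Jp,q\rangle\le\|p+q\|-1\le1-2k_B\|p-q\|^2$. Given $x,y\in B$, we may write $x=ap$ and $y=bq$ with $a\ge b\ge0$, by symmetry. Since $4k_B\le1$ and $x-y=(a-b)p+b(p-q)$,

$$
\begin{aligned}
\langle Jx-Jy,x-y\rangle&\ge(a-b)^2+4k_B\,ab\|p-q\|^2\\
&\ge4k_B\bigl[(a-b)^2+b^2\|p-q\|^2\bigr]\ge2k_B\|x-y\|^2.
\end{aligned}\tag{9}
$$

The function $G(\varphi,\cdot)$ is proper, convex, and lower semicontinuous. It is coercive because $f$ has a continuous affine minorant. By reflexivity it has a minimizer $u\in K$. For $z\in K$ and $u_t=u+t(z-u)$ with $0<t\le1$, (4) and the convexity of $f$ give

$$
0\le\frac{G(\varphi,u_t)-G(\varphi,u)}{2t}\le\langle Ju_t-\varphi,z-u\rangle+f(z)-f(u).
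$$

Letting $t\to0$ and using Proposition 3, we see that every minimizer satisfies (8).

If $u,u'$ satisfy (8) for $\varphi,\varphi'$, test each inequality at the other point and add. With (9), this gives

$$
2k_B\|u-u'\|^2\le\langle Ju-Ju',u-u'\rangle\le\|\varphi-\varphi'\|\,\|u-u'\|.\tag{10}
$$

Thus (8) has exactly one solution, and $\pi_K^f$ is single-valued and $1/(2k_B)$-Lipschitz.

By (9), $J^*$ is also $1/(2k_B)$-Lipschitz. So (4), applied in $B^*$, gives

$$
\|\varphi+\psi\|^2\le\|\varphi\|^2+2\langle\psi,J^*(\varphi+\psi)\rangle\le\|\varphi\|^2+2\langle\psi,J^*\varphi\rangle+k_B^{-1}\|\psi\|^2.
$$

Together with Proposition 3, this proves admissibility. In a Hilbert space $J=I$, (5) is an identity with $C_B=1$, and the second inequality of (10) allows $K_B=1$. $\square$

## 3. Main Results

The assumptions on the mappings are those of [1]. For $i=1,2$:

(i) $S_i$ is $J$-strongly monotone with constant $k_i$ and is $s_i$-Lipschitz;

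(ii) $A_i$ is $l_i$-Lipschitz.

Given constants $K_B,C,C_B$, put

$$
\theta_i=K_B\Bigl(\sqrt{C^2-2\lambda_ik_i+C_B\lambda_i^2s_i^2}+\lambda_il_i\Bigr).\tag{11}
$$

Any condition on $\theta_i$ includes the requirement that the square root be real. Our $\lambda_1,\lambda_2,\theta_1,\theta_2$ are the $\rho_1,\eta_1,\Theta_2,\Theta_1$ of [1, (41)].

The next theorem contains [1, Theorem 16], where both $\theta_1<1$ and $\theta_2<1$ are assumed.

**Theorem 6.** *Assume (3), (i), and (ii). Let $K_B=2/k_B$ and $C=32c_B$, and let $C_B$ satisfy (5) for $E=B$ or for $E=B^*$. If $\theta_i<1$ for at least one $i$, then $K$ is a single point $p$, and $(p,p)$ is the unique solution of SNMVIP (1).*

*Proof.* Suppose that $x\ne y$ lie in $K$. Since $J^*$ preserves norms, (i) and Proposition 3 give

$$
k_i\|x-y\|^2\le\|S_ix-S_iy\|\,\|Jx-Jy\|\le20c_Bs_i\|x-y\|^2.
$$

Put $t=\lambda_is_i$. By (6), the expression under the root in (11) is at least

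$$
(32c_B)^2-40c_Bt+t^2=624c_B^2+(t-20c_B)^2\ge39.
$$

Also $K_B\ge8$ by (6). Hence $\theta_i\ge8\sqrt{39}>1$ for both $i$, a contradiction.

So $K=\{p\}$, and $f(p)$ is finite because $f$ is proper. At $(p,p)$, both inequalities in (1) read $0\ge0$. $\square$

We now let the constants vary. Enlarging an entry of an admissible triple preserves admissibility. By Proposition 5, the triple $(2/k_B,32c_B,C_B)$ is therefore admissible whenever $f$ is convex and (5) holds in $B^*$. These are the conditions under which the argument of [1] is carried out, so the next theorem covers that case too, without appeal to the degeneracy.

**Theorem 7.** *Assume (3), (i), and (ii), and let $f$ be convex. Let $\lambda_1,\lambda_2\ge0$. If $\theta_1\theta_2<1$ for some admissible triple $(K_B,C,C_B)$, then SNMVIP (1) has a unique solution.*

*Proof.* Define $Q_1,Q_2:K\to K$ by

$$
Q_ix=\pi_K^f\bigl(Jx-\lambda_i(A_i+S_i)x\bigr).\tag{12}
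$$

By (5) in $B^*$ and (i),

$$
\|Jx-Jy-\lambda_i(S_ix-S_iy)\|^2\le(C^2-2\lambda_ik_i+C_B\lambda_i^2s_i^2)\|x-y\|^2.
$$

With (ii) and the Lipschitz bound for $\pi_K^f$, this shows that $Q_i$ is $\theta_i$-Lipschitz. By (8), system (1) says exactly that $x^*=Q_1y^*$ and $y^*=Q_2x^*$. Its solutions therefore correspond to the fixed points of $Q_1Q_2$. This map is a contraction of the complete metric space $K$, so it has exactly one. $\square$

**Algorithm 8** (see [1, Algorithm 19]). With $Q_i$ as in (12) and $x_0\in K$, set

$$
y_n=Q_2x_n+v_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nQ_1y_n+\alpha_nu_n+w_n.
$$

Here $\alpha_n\in[0,1]$ and $u_n,v_n,w_n\in B$ satisfy

$$
\sum_n\alpha_n=\infty,\qquad\sum_n\|w_n\|<\infty,\qquad\|u_n\|\to0,\qquad\|v_n\|\to0.
$$

Because $A_i$ and $S_i$ are defined on $K$, the algorithm presupposes, here as in [1], that $x_n,y_n\in K$.

The following theorem contains [1, Theorem 22].

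**Theorem 9.** *Under the hypotheses of Theorem 6 or of Theorem 7, the sequence $(x_n,y_n)$ of Algorithm 8 converges in norm to the solution $(x^*,y^*)$ of SNMVIP (1).*

*Proof.* In the case of Theorem 6, $x_n=y_n=p$ for all $n$.

In the case of Theorem 7, put $\theta=\theta_1\theta_2$ and $e_n=\|x_n-x^*\|$. The Lipschitz bounds for $Q_2$ and $Q_1$ give

$$
\|y_n-y^*\|\le\theta_2e_n+\|v_n\|,\qquad e_{n+1}\le(1-t_n)e_n+t_nb_n+\|w_n\|,\tag{13}
$$

where $t_n=(1-\theta)\alpha_n\in[0,1]$ and $b_n=(\theta_1\|v_n\|+\|u_n\|)/(1-\theta)\to0$. This is a standard recursion (cf. [10]). Induction on $n\ge N$ yields

$$
e_n\le e_N\prod_{j=N}^{n-1}(1-t_j)+\sup_{j\ge N}b_j+\sum_{j=N}^{n-1}\|w_j\|.
$$

The product tends to $0$ as $n\to\infty$, because $\sum t_j=\infty$. Letting $n\to\infty$ and then $N\to\infty$ gives $e_n\to0$. By (13), $y_n\to y^*$ as well. $\square$

**Corollary 10** (cf. [2, 3] and [1, Corollaries 17, 18, 23, and 24]). *Let $B$ be a Hilbert space, and let $S:K\to B$ be $k$-strongly monotone and $s$-Lipschitz, with $0<k\le s$. If $0<\lambda_1<2k/s^2$ and $0\le\lambda_2\le2k/s^2$, then (2) has a unique solution. Algorithm 8, with $A_i=0$, $S_i=S$, and $f=0$, converges to it in norm.*

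*Proof.* For the admissible triple $(1,1,1)$ we have $\theta_1<1$ and $\theta_2\le1$. Apply Theorems 7 and 9. $\square$

When $\lambda_2=0$, system (2) forces $y^*=x^*$ and becomes the single variational inequality $\langle Sx^*,z-x^*\rangle\ge0$ for $z\in K$.

**Remark 11.** To let the errors move the iterates out of $K$, one can assume that $A_i,S_i$ are defined and satisfy (i) and (ii) on a set $D\supset K$ containing the iterates. The proof of Theorem 6 then shows that $D$ itself is a point. In the setting of Theorem 7, the maps $Q_i:D\to K$ are still $\theta_i$-Lipschitz. Theorem 9 therefore holds in both cases with the same proof.
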